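# A Posted-Price Proof of Advantage–Wager Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wagering mechanisms let independent LLMs choose their own weights in an aggregate forecast. Luo, Pennock, and Wang introduced a family of such mechanisms, WALLA, in which truthful prediction is dominant and the best wager is proportional to the positive part of the expected score advantage. We prove this theorem in full generality by treating a wager as a purchase of identical tickets at rising prices. Both conclusions are then read off one integrand. We also give short, self-contained proofs of the accompanying results on equilibrium, normality, arbitrage, and worst-case deficit. Two auxiliary claims need additional hypotheses, as we show by example.

## 1 Introduction

Forecasts are often pooled from several language models whose private information the aggregator cannot inspect. The difficulty is to obtain both honest predictions and meaningful weights from the models themselves.

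Luo, Pennock, and Wang [1] address this with *advantage-aligned wagering mechanisms for LLM aggregation* (WALLA). An agent earns her wager times her score advantage over a leave-one-out baseline, and pays a quadratic fee. Their main result [1, Thms. 3.2–3.3] is that truthful prediction is optimal for every wager, and that for every prediction the optimal wager is proportional to the positive part of the expected advantage.

**Our contribution.** We view the quadratic fee as the total price of tickets bought one after another. The prediction determines what each ticket is worth, and the wager determines where the agent stops buying. She should therefore make the tickets as valuable as possible and stop when the price reaches their value. This proves the main result with no added assumption (Theorem 3.1). The table compares our arguments with the original ones.

| Result in [1] | Argument in [1] | Argument here |
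|---|---|---|
| Main result (Thms. 3.2–3.3) | Properness, second-derivative test, unconstrained maximizer, truncation at zero | Properness and the sign of one integrand |
| Equilibria (Cors. 3.5–3.6) | Two separate proofs | One chain of two inequalities |
| Arbitrage (Prop. 3.11) | Invokes [6, Thm. 3.3] | Direct proof |
| No-arbitrage (Prop. 3.12) | Invokes [6, Thm. 4.1] | One expectation |
| Normality failure (Prop. 3.13) | Brier decomposition and a numerical example | A midpoint, for every strictly proper rule |
| Deficit (Prop. 3.14) | Conversion to the global mean, exact decomposition, estimate by the largest wager | One antisymmetric sum |

The original proof of the main result is already short, so the saving there is modest. We remove its constrained optimization and keep its use of strict properness. That use is unavoidable, since truthfulness with zero baseline and unit wager is the definition of strict properness. The larger savings in length come in the supporting results.

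### 1.1 Related Work

**Elicitation by posted prices.** Revealing a valuation through offers at a range of prices is an idea of Savage [2], building on Becker, DeGroot, and Marschak [3]. Our main proof applies it to WALLA. Frongillo and Kash [4] elicit a property together with its Bayes risk, using losses $H(r)+h(r)(L(a,y)-r)$ with $H'=h$. The negative of the WALLA payout has this form, with $h(r)$ as the wager. Their theorem takes $h$ positive, whereas WALLA also needs zero wagers.

**Wagering mechanisms and arbitrage.** The cancellation in our deficit proof is the budget balance of weighted-score wagering [5], which [1] uses in another form. Avoiding arbitrage by scoring against a pooled forecast is due to Chen et al. [6]. Arbitrage against an average of scores appears in [6, 7, 8]. Our arbitrage report is the generalized pool of Neyman and Roughgarden [8], and we verify it by a perturbation argument familiar from maximum-entropy theory [9]. Pruss [10] studies the role of continuity in related domination results. None of these results is assumed below.

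## 2 Preliminaries

This section fixes notation and recalls the two structural properties at issue.

**Scoring rules and wagering mechanisms.** There are $M$ agents and an outcome space $\mathcal Y$ with at least two elements. Agent $i$ submits a prediction $p_i\in\Delta(\mathcal Y)$ and a wager $w_i\ge0$. Put $W=\sum_i w_i$, $W_{-i}=W-w_i$, and $x^+=\max(x,0)$.

For a scoring rule $s:\Delta(\mathcal Y)\times\mathcal Y\to\mathbb R$, write $s(p,q)=\mathbb E_{Y\sim q}[s(p,Y)]$. As in [1], the expectations in the statements are understood to exist and be finite.

**Definition 2.1 (Strictly Proper Scoring Rule).** The rule $s$ is *strictly proper* if $s(p,q)<s(q,q)$ whenever $p\ne q$.

**Definition 2.2 (WALLA Net Payout [1]).** Fix a strictly proper $s$ and a constant $c>0$, called $c_3$ in [1]. On outcome $y$, agent $i$ receives
$$
\pi_i=w_i\bigl(s(p_i,y)-b_{-i}\bigr)-c\,w_i^2 .
$$
The *baseline* $b_{-i}$ is any real function of $y$ and the other agents' predictions and wagers.

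**Desirable properties.** Both definitions concern fixed profiles of predictions and wagers.

**Definition 2.3 (Normality).** A mechanism is *normal* if replacing an opponent's prediction $p_j$ by agent $i$'s belief about $Y$ never raises $i$'s expected payout under that belief. The payout must strictly fall when $w_i,w_j>0$ and the replacement changes $p_j$.

**Definition 2.4 (No-Arbitrage).** A mechanism satisfies *no-arbitrage* if no profile gives an agent a positive payout on every outcome.

## 3 Analysis of Wagering Mechanisms for LLM Aggregation

Section 3.1 describes one agent's decision problem. Section 3.2 solves it for an arbitrary baseline and then treats the two baselines proposed in [1].

### 3.1 Setting, Information Model, and Strategies

Agent $i$ is risk-neutral, has an arbitrary prior $\mathcal Q_i$, and chooses her report as a function of her information $\mathcal F_i$. The opponents' reports may be fixed, or random and arbitrarily correlated with $Y$.

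Fix their strategies and a realization of $i$'s information. Her posterior and her *expected score advantage* from predicting $p$ are
$$
p^*=\mathcal Q_i(Y\in\cdot\mid\mathcal F_i),\qquad
A(p)=s(p,p^*)-\mathbb E_{\mathcal Q_i}[b_{-i}\mid\mathcal F_i].
$$
Her own report is constant given $\mathcal F_i$, so her conditional expected payout from $(p,w)$ is
$$
U(p,w)=wA(p)-cw^2 .
$$

### 3.2 Wagers as Purchases at Posted Prices

Consider a divisible ticket paying $s(p,Y)-b_{-i}$, which is worth $A(p)$ to the agent. Wagering $w$ amounts to buying $w$ tickets, where the unit price is $2ct$ once $t$ have been bought.

**Theorem 3.1 (Truthful Prediction and Advantage–Wager Alignment).** *For every baseline, every belief, and all strategies of the opponents:*

*(a) For each $w\ge0$, the posterior $p^*$ maximizes $U(\cdot,w)$, uniquely if $w>0$.*

*(b) For each prediction $p$, the unique maximizer of $U(p,\cdot)$ on $[0,\infty)$ is $w^*(p)=\bigl(A(p)/(2c)\bigr)^+$.*

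*Proof.* Adding up value minus price over the tickets gives
$$
U(p,w)=\int_0^w\bigl(A(p)-2ct\bigr)\,dt .
$$
By strict properness, $p^*$ uniquely maximizes the integrand at every $t$, which gives (a). The integrand is positive for $0<t<w^*(p)$ and negative for $t>w^*(p)$, which gives (b). ∎

We note three consequences. *First*, $\mathcal F_i$ is arbitrary, so it may include any opponents' reports that the agent has seen. *Second*, part (b) holds for untruthful $p$, which is the prediction-agnostic property of [1]. *Third*, interim individual rationality follows from $U(p,w^*(p))\ge U(p,0)=0$.

**Equilibrium characterization.** The proof never compares different agents' beliefs, so one statement covers both settings of [1].

**Corollary 3.2 (Equilibrium under Common or Heterogeneous Priors).** *Suppose each agent plays her pair $(p^*,w^*(p^*))$, with her advantage computed against the others' strategies in that profile. Then no agent gains by changing her prediction, her wager, or both. The profile is thus a Bayes–Nash equilibrium under a common prior, and a Nash equilibrium under heterogeneous priors.*

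*Proof.* By (a) and then (b), $U(p,w)\le U(p^*,w)\le U(p^*,w^*(p^*))$. ∎

**Remark 3.1 (Existence).** The wager formulas in Corollary 3.2 are simultaneous equations. Appendix B of [1] also asserts, by Brouwer's theorem, that they have a solution for bounded $s$. We do not prove this assertion, which is false for arbitrary baselines. Take two agents with identical priors and information, and let $b_{-i}=s(p_j,y)-2c(w_j+1)$ for $j\ne i$. The equations become $w_1=w_2+1$ and $w_2=w_1+1$.

#### 3.2.1 The Two Leave-One-Out Baselines

**Definition 3.3 (WALLA I and II [1]).** The two variants use the baselines
$$
b^{\mathrm I}_{-i}=\sum_{j\ne i}\frac{w_j}{W_{-i}}\,s(p_j,y),\qquad
b^{\mathrm{II}}_{-i}=s(q_{-i},y),\quad\text{where } q_{-i}=\sum_{j\ne i}\frac{w_j}{W_{-i}}\,p_j .
$$

These formulas are undefined when $W_{-i}=0$. In that case we let $q_{-i}$ be any fixed default forecast and use $s(q_{-i},y)$ for both baselines. The following propositions are proved in Appendix A.

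**Proposition 3.4 (Normality).** *WALLA I is normal. For $M\ge3$, WALLA II fails normality under every strictly proper rule.*

**Proposition 3.5 (No-Arbitrage of WALLA II).** *No profile of WALLA II pays an agent a positive amount on every outcome.*

**Proposition 3.6 (Arbitrage in WALLA I).** *Let $\mathcal Y$ be finite and $s$ continuous in the prediction. If two opponents of agent $i$ have positive wagers and different predictions, then some prediction $\hat p$ gives $\pi_i>0$ on every outcome, for all sufficiently small $w_i>0$.*

The statement in [1, Prop. 3.11] omits continuity. Example A.1 shows that it cannot simply be dropped.

**Proposition 3.7 (Bounded Worst-Case Deficit).** *Let $s$ take values in an interval of length $R$. For WALLA II, also let $s$ be concave in the prediction. For every outcome and every profile with $W>0$,*
$$
\sum_i\pi_i\;\le\;\Bigl(\frac RW-c\Bigr)\sum_i w_i^2\;\le\;\frac{R^2}{4c}.
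$$
*If $W=0$, all payouts vanish.*

## 4 Conclusion

The incentive guarantees of WALLA follow from buying a properly scored ticket at rising prices. The same proof applies if $2ct$ is replaced by any increasing bijection $g$ of $[0,\infty)$. The fee is then $\int_0^w g(t)\,dt$, truthfulness is unaffected, and the best wager is $g^{-1}(A(p)^+)$. A natural next question is which price schedule yields the most accurate aggregate forecast.

## A Deferred Content from Sec. 3

### A.1 Proof of Proposition 3.4 (Normality)

Let $p^*$ be agent $i$'s belief. In WALLA I, replacing $p_j$ by $p^*$ changes nothing if $w_j=0$. Otherwise it lowers her expected payout by
$$
\frac{w_iw_j}{W_{-i}}\bigl(s(p^*,p^*)-s(p_j,p^*)\bigr).
$$
This is nonnegative, and it is positive when $w_i>0$ and $p_j\ne p^*$. This half is the argument of [1].

In WALLA II, let $w_i>0$. Let two opponents place equal positive wagers on distinct predictions whose midpoint is $p^*$, and let the remaining opponents wager zero. Then $q_{-i}=p^*$. Replacing either prediction by $p^*$ moves the pool away from $p^*$. By strict properness the expected baseline falls, so agent $i$'s expected payout rises. ∎

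### A.2 Proof of Proposition 3.5 (No-Arbitrage of WALLA II)

Under $Y\sim q_{-i}$, the payout has mean
$$
w_i\bigl(s(p_i,q_{-i})-s(q_{-i},q_{-i})\bigr)-cw_i^2\le0,
$$
so it cannot be positive on every outcome. ∎

### A.3 Proof of Proposition 3.6 (Arbitrage in WALLA I)

Write
$$
a(p,q)=s(p,q)-\sum_{j\ne i}\frac{w_j}{W_{-i}}\,s(p_j,q).
$$
This is affine in $q$, and for fixed $q$ it is maximized at $p=q$. Every $q$ differs from some $p_j$ with $j\ne i$ and $w_j>0$, so $a(q,q)>0$. By continuity and compactness, $a(q,q)$ attains a minimum $m>0$ at some $\hat p$.

Fix $y$, let $\delta_y$ be the point mass at $y$, and put $r=(1-t)\hat p+t\delta_y$ with $0<t<1$. Then
$$
m\le a(r,r)=(1-t)\,a(r,\hat p)+t\,a(r,\delta_y)\le(1-t)m+t\,a(r,\delta_y).
$$
Hence $a(r,\delta_y)\ge m$, and letting $t\to0$ gives $a(\hat p,\delta_y)\ge m$. Reporting $\hat p$ with $0<w_i<m/c$ therefore pays at least $w_i(m-cw_i)>0$ on every outcome. ∎

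**Example A.1 (A discontinuous rule).** Let $\mathcal Y=\{0,1\}$ and identify $p$ with the probability of outcome $1$. Put $d(p)=\mathbf 1[p\ge1/2]$ and
$$
s(p,y)=\mathbf 1[y=d(p)]-(p-y)^2 .
$$
Truthful reporting maximizes the expectation of the first term and uniquely maximizes that of the second, so $s$ is strictly proper.

Suppose the only two opponents report $0$ and $1$ with equal positive wagers. On either outcome one scores $1$ and the other scores $-1$, so $b^{\mathrm I}_{-i}=0$. Every prediction $p$ scores at most $-1/4$ on the outcome $1-d(p)$. Thus agent $i$ has no arbitrage, although her opponents disagree.

### A.4 Proof of Proposition 3.7 (Bounded Worst-Case Deficit)

Put $s_i=s(p_i,y)$ and $a_i=s_i-b_{-i}$, so that $a_i\le R$. Both variants satisfy $W_{-i}b_{-i}\ge\sum_{j\ne i}w_js_j$, with equality for WALLA I and by concavity for WALLA II. Therefore
$$
\sum_i w_i(W-w_i)a_i\le\sum_{i,j}w_iw_j(s_i-s_j)=0 .
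$$
It follows that $W\sum_i w_ia_i\le\sum_i w_i^2a_i\le R\sum_i w_i^2$, and so
$$
\sum_i\pi_i\le\Bigl(\frac RW-c\Bigr)\sum_i w_i^2
=\frac{\sum_i w_i^2}{W^2}\,\bigl(RW-cW^2\bigr)\le\frac{R^2}{4c}.
$$
The last step uses $\sum_i w_i^2\le W^2$ and $(R-2cW)^2\ge0$. ∎
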